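# Learning Daughter String Constraints over Hidden Tree Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swanson gave a polynomial time learner for the *2-factor multi tier-based strictly local* (2FMTSL) tree languages. That class cannot express the basic condition on syntactic movement, that a landing site has exactly one mover among its tier daughters. This paper extends the result to the strictly larger class of *balanced* MTSL languages. Their grammars may contain any number of counting constraints of this kind, on unknown tiers that overlap arbitrarily and are subject to no uniqueness or independence assumption. The learner runs in polynomial time and needs $O(|\Sigma|^3)$ positive examples, which is optimal. A dichotomy for two natural families of recursive constraints shows that the balanced ones are exactly those that can be admitted without side conditions. We also show that data must be counted in trees: counted in nodes, it is exponential already for 2FMTSL.

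**Keywords:** Formal learning · Computational syntax · Tree languages · Tier projection · Count invariants

## 1 Introduction

Can a learner acquire a long-distance dependency without being told which words take part in it? In subregular syntax, such dependencies are local constraints on *tiers* of a tree, and their combinations are the *multi tier-based strictly 2-local* (MTSL-2) tree languages [7, 8]. Swanson [15] learns the subclass 2FMTSL from positive data. As that paper notes, its learner only approximates movement, and the learning of the remaining daughter string constraints is left open. This paper gives an exact learner for a class containing both 2FMTSL and all intersections of movement constraints. Its bounds do not depend on the number of tiers.

Swanson's algorithm descends from the string learners of Jardine and Heinz [11] and McMullin et al. [13]. Related algorithms lift the restrictions on tiers, for longer factors over strings [14] and for 2-factors over arbitrary structures [16]. These learners find factors banned on tiers, and such bans cannot define movement (Example 1). Hanson [9] learns islands by tracking movement paths, and Kobele et al. [12] learn from structures that record feature-checking relations. Our input marks neither features nor movement. We know of no earlier polynomial guarantee for movement on unboundedly many hidden tiers.

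The main idea is that the new tiers never have to be found. A balanced constraint telescopes into linear equations on label counts in the *unprojected* tree, and equations can be learned by taking affine hulls. Learning by affine hulls is due to Clark et al. [2] for strings, and is related to the closure algorithm in [10]. The telescoping is akin to van Benthem's count invariant for categorial grammars [1]. Our contribution is the reduction of hidden tree tiers to such equations, together with the matching lower bounds.

Section 2 fixes notation, and Sec. 3 defines the class and proves the reduction. Section 4 presents the algorithm, and Sec. 5 proves the main theorem. Section 6 gives the lower bounds and the dichotomy, and Sec. 7 concludes.

## 2 Preliminaries

**Trees.** Let $\Sigma$ be an alphabet of $s$ symbols. Trees are finite, ordered and labeled by $\Sigma$, with $\ell(u)$ the label of node $u$. We write them as terms $x(t_1,\dots,t_k)$. A *marker* node labeled $\rtimes\notin\Sigma$ is placed above the root. Node $u$ *precedes* $v$ if neither dominates the other and $u$ is to the left of $v$.

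**Tree tiers.** For $T\subseteq\Sigma$, the *tier nodes* are the marker and the nodes with labels in $T$. The *tier mother* of a tier node is the lowest tier node properly dominating it. The labels of a node's tier daughters, read from left to right, form its *tier daughter string*.

**MTSL-2.** A *constraint* $\langle T,c\rangle$ assigns a language $c(x)\subseteq T^*$ to each $x\in T\cup\{\rtimes\}$. A tree satisfies it if every tier node $u$ has its tier daughter string in $c(\ell(u))$. An MTSL-2 language is defined by a finite conjunction of constraints.

**Bans and interveners.** A *2-factor* $f$ has the form $x\lhd y$ (mother and daughter, where $x$ may be $\rtimes$) or $x\prec y$ (adjacent sisters). Put $\mathrm{sym}(f)=\{x,y\}\cap\Sigma$. For $T\supseteq \mathrm{sym}(f)$, the *ban* $\langle T,f\rangle$ is the constraint that $f$ does not occur on tier $T$.

If $u$ properly dominates $v$, the labels strictly between them form an *intervener set* of $\ell(u)\lhd\ell(v)$. If $u$ precedes $v$, take the nodes that properly dominate exactly one of them, and the nodes that follow $u$ and precede $v$. Their labels form an intervener set of $\ell(u)\prec\ell(v)$. Let $\mathcal I_f(X)$ be the family of intervener sets of $f$ in a set $X$ of trees. Two tier nodes realize $f$ exactly when no intervening node is on the tier, so

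$$X\text{ satisfies }\langle T,f\rangle\iff T\text{ meets every member of }\mathcal I_f(X).\tag{1}$$

**2FMTSL.** A ban $\langle T,f\rangle$ is *independent in $L$* if the following holds for every $\sigma\in T\setminus\mathrm{sym}(f)$. Some member of $\mathcal I_f(L)$ contains $\sigma$, and every smallest such member $J$ is a subset of $T\setminus\mathrm{sym}(f)$ that meets no member of size less than $|J|$. This is the tier-element independence of [15], with its "other tier elements" read as symbols outside $f$. It holds vacuously if $T=\mathrm{sym}(f)$.

A language $L$ is 2FMTSL if it is defined by bans independent in $L$, and each $f$ with $\emptyset\notin\mathcal I_f(L)$ is banned on exactly one tier.

**Learning.** A learner maps finite sets of trees to hypotheses. A finite $D\subseteq L$ is *characteristic* for $L$ if the learner returns a hypothesis defining $L$ on every finite $X$ with $D\subseteq X\subseteq L$ [4]. Our learner returns the same hypothesis on all such $X$, and so identifies $L$ in the limit [6]. As in [3], we measure $D$ by its cardinality. Proposition 2 shows that this is unavoidable. Our lower bounds use a standard fact.

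**Fact 1.** *If $L'\subsetneq L$ have characteristic samples $D'$ and $D$ for the same learner, then $D\not\subseteq L'$.*

Indeed, otherwise the hypothesis on $D\cup D'$ would define both languages.

*Example 1.* The running example of [15] has $\Sigma=\{l,m,a,x\}$ and two constraints. The first, on tier $\{l,m\}$, matches landing sites with movers:

$$c(\rtimes)=c(m)=l^*,\qquad c(l)=l^*ml^*.$$

The second, on tier $\{l,m,a\}$, models agreement along movement paths:

$$c'(\rtimes)=c'(m)=\{l,m\}^*,\qquad c'(l)=\{l,m,a\}^*,\qquad c'(a)=\{a,m\}^+.$$

No set of bans defines this language: by (1), any bans that accept $l(m)$ also accept the single node $l$.

Edge markers and wider factors do not help. With $b=l(m)$, consider the ill-formed tree $l(b^j,m,b^j,m,b^j)$. On a tier missing $l$ or $m$, it has the projection of a well-formed tree. On a tier containing both, no window of $j$ sisters shows two movers.

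## 3 Count Vectors for MTSL-2

**Definition 1 (Balanced constraint).** A constraint $\langle T,c\rangle$ is *balanced* if there are a finite set $Q$ of *types*, a subset $N\subseteq Q$ of *narrow* types, a dimension $k$, and maps

$$\varphi:T\to\mathbb Q^k,\quad g:T\cup\{\rtimes\}\to\mathbb Q^k,\quad \mathrm{in}:T\to Q,\quad \mathrm{out}:T\cup\{\rtimes\}\to Q$$

such that $y_1\cdots y_j\in c(x)$ iff

- **(B1)** $\varphi(y_1)+\dots+\varphi(y_j)=g(x)$;
- **(B2)** $\mathrm{in}(y_i)=\mathrm{out}(x)$ for every $i$;
- **(B3)** $j\le1$ if $\mathrm{out}(x)\in N$.

Thus $\varphi$ records what a daughter supplies and $g$ what a mother demands. With a single type that is not narrow, only (B1) remains. This case already covers the following.

- *Movement.* Let $\varphi$ indicate the movers and $g$ the landing sites, with $g(\rtimes)=0$. A symbol may be both. A tier symbol that is neither acts as an island.
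- *Selection, up to order.* Let $T=\Sigma$, let $\varphi(y)$ be the unit vector of the category of $y$, and let $g(x)$ count the arguments of $x$ in each category.
- *Some nonregular constraints*, such as having equally many $a$ and $b$ daughters.

**Definition 2 (Balanced MTSL).** A tree language $L$ is *balanced MTSL* (BMTSL) if it is defined by a finite conjunction of balanced constraints and of bans that are independent in $L$.

No condition is placed on the tiers of the balanced constraints or on their interaction. Clearly 2FMTSL $\subseteq$ BMTSL $\subseteq$ MTSL-2.

We now define statistics that mention no tier. The *count vector* of a set of nodes is the vector in $\mathbb N^\Sigma$ counting its labels, ignoring the marker. Let $\mathrm{down}(u)$ and $\mathrm{up}(u)$ be the count vectors of the proper descendants and proper ancestors of $u$. Let $\mathrm{com}(u,v)$ be that of the common proper ancestors of $u$ and $v$. The *observations* of a tree are the following pairs of a *key* and a vector.

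| Source | Key | Vector |
|---|---|---|
| a node $u$, possibly the marker | $(\downarrow,\ell(u))$ | $\mathrm{down}(u)$ |
| a node $u$ other than the marker | $(\uparrow,\ell(u))$ | $\mathrm{up}(u)$ |
| nodes $u$ preceding $v$ | $(\ell(u),\ell(v))$ | $\mathrm{com}(u,v)$ |

There are $(s+1)+s+s^2=(s+1)^2$ keys. Given a balanced constraint, write $e_q$ for unit vectors and define two affine maps on $\mathbb Q^\Sigma$:

$$\delta(\mathbf a)=\sum_{y\in T}\mathbf a_y\,(\varphi(y)-g(y)),\qquad \theta(\mathbf a)=e_{\mathrm{out}(\rtimes)}+\sum_{y\in T}\mathbf a_y\,(e_{\mathrm{out}(y)}-e_{\mathrm{in}(y)}).$$

**Lemma 1.** *A tree satisfies the balanced constraint iff*

- **(E1)** $\delta(\mathrm{down}(u))=g(\ell(u))$ *for every tier node $u$;*
- **(E2)** $\theta(\mathrm{up}(u))=e_{\mathrm{in}(\ell(u))}$ *for every tier node $u$ other than the marker;*
- **(E3)** $\theta(\mathrm{com}(u,v))_q=0$ *for all $q\in N$ and all tier nodes $u$ preceding $v$.*

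*In particular, the constraint says that each observed vector solves a system of affine equations depending only on its key.*

*Proof.* Suppose (B1) holds at all tier nodes properly below $u$. The sum of $g$ over these nodes is then the sum of $\varphi$ over their tier daughters. Those daughters are exactly the tier nodes properly below $u$ that are not tier daughters of $u$. Hence $\delta(\mathrm{down}(u))$ is the sum of $\varphi$ over the tier daughters of $u$, so (B1) and (E1) agree at $u$. By induction from the leaves, (B1) holds everywhere iff (E1) does.

Next let $z$ be the tier mother of $u$, and suppose (B2) holds for each tier edge from the marker down to $z$. The sum defining $\theta(\mathrm{up}(u))$ telescopes to $e_{\mathrm{out}(\ell(z))}$. So (E2) at $u$ is equivalent to (B2) for the edge from $z$ to $u$. By induction from the marker, (B2) holds everywhere iff (E2) does.

Finally, assume (B2). For tier nodes $u$ preceding $v$, the same telescoping gives $\theta(\mathrm{com}(u,v))=e_{\mathrm{out}(\ell(z))}$, where $z$ is the lowest tier node dominating both. The nodes $z$ arising in this way are exactly those with at least two tier daughters. Hence (B3) is equivalent to (E3). ∎

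*Example 2.* The language of Example 1 is BMTSL. Let $c''$ be the movement constraint on $\{l,m,a\}$ with movers $m,a$ and landing sites $l,a$. We claim that the language is defined by $c''$ and the ban $\langle\{l,m,a\},a\lhd l\rangle$.

Both $c$ and $c''$ have $\delta=\#m-\#l$. By Lemma 1, $c''$ says that $c$ holds and that $\delta=1$ below every $a$. Under $c$, the value of $\delta$ below an $a$ counts the movers among the highest $\{l,m\}$-nodes beneath it. This is at most 1, because those nodes share a tier mother, and $c'$ makes it at least 1. So $c$ and $c'$ imply $c''$ and the ban. Conversely, $c''$ implies $c$, and together with the ban it implies $c'$.

The ban is independent, since $l(a(m(l(m))))$ attests the intervener set $\{m\}$. Thus BMTSL strictly contains 2FMTSL.

## 4 Learning Algorithm

The first loop of Algorithm 1 is Swanson's algorithm [15]. The second handles all balanced constraints at once.

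**Algorithm 1** (input: a finite set $X$ of $\Sigma$-trees)

```
B := ∅
foreach 2-factor f with ∅ ∉ I_f(X):
    τ := sym(f)
    for j = 1, ..., s:
        τ := τ ∪ ⋃ { I ∈ I_f(X) : |I| = j and I ∩ τ = ∅ }
    B := B ∪ {⟨τ, f⟩}
foreach key κ:
    A_κ := affine hull over ℚ of the vectors observed with key κ in X
return ⟨B, (A_κ)⟩
```

A hull is stored as a system of equations in reduced echelon form, and an unobserved key has the empty hull. The hypothesis *accepts* a tree if the tree satisfies $B$ and each of its observations $(\kappa,\mathbf a)$ has $\mathbf a\in A_\kappa$.

Write $\tau_f^j(X)$ for the value of $\tau$ after stage $j$, with $\tau_f^0(X)=\mathrm{sym}(f)$. These sets, like $B(X)$ and $A_\kappa(X)$, are also well defined for infinite $X$.

To illustrate, let the target be the movement constraint $c$ over $\{l,m,x\}$, and take the sample

$$l(m),\quad l(x(m)),\quad l(m(x)),\quad l(m(l(m))),\quad x(x(l(m))).$$

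In coordinates $(\#l,\#m,\#x)$, the downward keys receive these hulls.

| Key | Spanning observations | Hull |
|---|---|---|
| $(\downarrow,\rtimes)$ | $(1,1,0),(1,1,1),(2,2,0)$ | $\#m-\#l=0$ |
| $(\downarrow,l)$ | $(0,1,0),(0,1,1),(1,2,0)$ | $\#m-\#l=1$ |
| $(\downarrow,m)$ | $(0,0,0),(0,0,1),(1,1,0)$ | $\#m-\#l=0$ |
| $(\downarrow,x)$ | $(0,0,0),(0,1,0),(1,1,0),(1,1,1)$ | $\mathbb Q^3$ |

By Lemma 1, these four hulls define the target exactly. The remaining hulls grow with further data until they accept all of it too.

The hypothesis names the tiers of the bans but represents the balanced tiers by equations. This avoids a hard search problem. Given an instance of one-in-three satisfiability without negation, form a tree $l(p,q,r)$ for each clause $\{p,q,r\}$. Some movement constraint with landing site $l$ fits this sample iff the instance is satisfiable, the movers being the true variables. Deciding this is NP-complete [5, problem LO4].

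## 5 Identification in Polynomial Time and Data

**Definition 3 (Representative sample).** A finite set $D\subseteq L$ is *representative* for $L$ if:

1. whenever $\emptyset\in\mathcal I_f(L)$, also $\emptyset\in\mathcal I_f(D)$;
2. for every other $f$, every $j\ge1$ and every $\sigma\in\tau_f^j(L)\setminus\tau_f^{j-1}(L)$, some $I\in\mathcal I_f(D)$ has $\sigma\in I$, $|I|=j$ and $I\cap\tau_f^{j-1}(L)=\emptyset$;
3. $A_\kappa(D)=A_\kappa(L)$ for every key $\kappa$.

**Lemma 2.** *Every tree language has a representative sample of at most $3(s+1)^3$ trees.*

*Proof.* There are $2s^2+s$ factors. Each needs either one tree for condition 1 or at most $s$ trees for condition 2, and these trees exist by the definition of $\tau_f^j(L)$. Each of the $(s+1)^2$ hulls lies in $\mathbb Q^s$, so it is spanned by at most $s+1$ observed vectors. Choose a tree for each. The total is at most $2s^3+s^2+(s+1)^3$. ∎

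**Lemma 3.** *On a sample with $n$ nodes, Algorithm 1 uses $O(n^2s^2+s^3)$ arithmetic operations on numbers of polynomial length. The same bound holds for testing a tree with $n$ nodes against a hypothesis.*

*Proof.* Let $\mathrm{left}(u)$ be the count vector of the nodes preceding $u$. Tree traversals compute all vectors up, down and left in $O(ns)$ operations, and all vectors com in $O(n^2s)$.

If $u$ properly dominates $v$, their intervener set is the support of $\mathrm{up}(v)-\mathrm{up}(u)-e_{\ell(u)}$, or of $\mathrm{up}(v)$ when $u$ is the marker. If $u$ precedes $v$, it is the support of

$$\big(\mathrm{left}(v)-\mathrm{left}(u)-\mathrm{down}(u)-e_{\ell(u)}\big)+\big(\mathrm{up}(v)-\mathrm{com}(u,v)\big).$$

After these $O(n^2)$ sets are bucketed by factor and size, the first loop costs $O(n^2s+s^3)$.

Each of the $O(n^2)$ observations can be tested against its hull, and added to it if necessary, by Gaussian elimination in $O(s^2)$ operations. The stored coefficients are ratios of minors of order at most $s+1$ with integer entries at most $n$, so they have polynomial length. Testing a tree requires only its intervener sets and these hull tests. ∎

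**Lemma 4.** *Let $L$ be BMTSL, let $D$ be representative for $L$, and let $X$ be finite with $D\subseteq X\subseteq L$. Then Algorithm 1 returns $\langle B(L),(A_\kappa(L))\rangle$ on $X$, and this hypothesis defines $L$.*

*Proof.* By condition 1, the first loop visits the same factors for $X$ as for $L$. Suppose $\tau_f^{j-1}(X)=\tau_f^{j-1}(L)$. Then $\tau_f^j(X)\subseteq\tau_f^j(L)$ because $X\subseteq L$, and condition 2 gives the reverse inclusion. By induction $B(X)=B(L)$. Condition 3 gives $A_\kappa(X)=A_\kappa(L)$.

*Every tree in $L$ is accepted.* Its observations lie in the hulls by definition. For a visited factor $f$, each $I\in\mathcal I_f(L)$ is nonempty, and at stage $|I|$ it either already meets $\tau$ or is added to $\tau$. So $L$ satisfies $B(L)$ by (1).

*Every accepted tree is in $L$.* Fix a grammar for $L$ as in Definition 2, and consider one of its balanced constraints. The equations that Lemma 1 attaches to a key $\kappa$ hold for all vectors observed with that key in $L$. They therefore hold throughout $A_\kappa(L)$. By Lemma 1 again, every accepted tree satisfies the constraint.

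Now consider a ban $\langle T,f\rangle$ of the grammar. By (1), $f$ is visited. We show that $\tau_f^s(L)=T$, following the idea of [15]. For $\sigma\in T\setminus\mathrm{sym}(f)$, let $J$ be a smallest member of $\mathcal I_f(L)$ containing $\sigma$, and put $\mu(\sigma)=|J|$. By independence, $J$ avoids $\mathrm{sym}(f)$ and all smaller intervener sets. So $J$ is added at stage $\mu(\sigma)$, which proves $T\subseteq\tau_f^s(L)$.

Conversely, let $I$ be added at stage $j$. It meets $T$ by (1) and avoids $\tau_f^{j-1}(L)$. It therefore contains some $\sigma\in T\setminus\mathrm{sym}(f)$ with $\mu(\sigma)\ge j$. Thus $I$ is a smallest set containing $\sigma$, and independence gives $I\subseteq T$. Hence $\langle T,f\rangle\in B(L)$, and every accepted tree satisfies it. ∎

**Theorem 1.** *Algorithm 1 identifies every BMTSL tree language from positive data, in polynomial time and with a characteristic sample of at most $3(|\Sigma|+1)^3$ trees. The class BMTSL strictly contains 2FMTSL and contains every finite intersection of balanced constraints.*

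*Proof.* Combine Lemmas 2, 3 and 4. The inclusions follow from Definition 2, and strictness from Examples 1 and 2. ∎

Without bans, the guarantee does not depend on receiving a helpful sample.

**Corollary 1.** *Let $L$ be defined by balanced constraints alone. On every presentation of $L$, the hulls by themselves accept only trees in $L$, and they reject the next example at most $(s+1)^3$ times. For constraints using only (B1), such as movement, the downward hulls suffice and the bound is $(s+1)^2$.*

*Proof.* By Lemma 1, each hull always lies in the solution set of the target's equations for its key. Every rejected example raises the dimension of some hull, and each dimension ranges from $-1$ to $s$. There are $(s+1)^2$ keys, of which (E1) uses only $s+1$. ∎

## 6 Limits of the Result

### 6.1 The sample bound

**Proposition 1.** *For $s=3k$, every learner for BMTSL needs $k^3$ trees in some characteristic sample.*

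*Proof.* Split $\Sigma$ into sets $\Sigma_1,\Sigma_2,\Sigma_3$ of size $k$. Let $L$ consist of the chains $x$, $x(y)$ and $x(y(z))$ with $x\in\Sigma_1$, $y\in\Sigma_2$, $z\in\Sigma_3$. One balanced constraint on $\Sigma$ defines $L$: take $\varphi=g=0$, make all types narrow, put $\mathrm{out}(\rtimes)=1$, and give $\Sigma_i$ the in-type $i$ and out-type $i+1$.

Banning $x\lhd z$ on $\{x,z\}\cup(\Sigma_2\setminus\{y\})$ removes exactly the tree $x(y(z))$. This ban is independent, since its intervener sets in the resulting language are the singletons in $\Sigma_2\setminus\{y\}$. By Fact 1, a characteristic sample for $L$ contains all $k^3$ such trees. ∎

Lemma 1 of [15] states a cubic bound on the total number of *nodes* in a sample. Its proof does not count the context needed to complete a factor to a well-formed tree. That context can be exponentially large, so the cubic bound holds only as a count of trees.

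**Proposition 2.** *For each $r$ there is a 2FMTSL language, with $4r+14$ symbols and a grammar of size $O(r^2)$, for which every learner for 2FMTSL needs a tree with more than $2^r$ nodes in its characteristic sample.*

*Proof.* The symbols are $\alpha,\beta$, $b_0,\dots,b_{10}$, $x_0,\dots,x_r$, and $p_i,q_i,z_i$ for $0\le i<r$. Ban each sister factor $f$ on $\mathrm{sym}(f)$. All trees are then chains, which we read as strings from the root.

Let the *rule* $y[\sigma]z$ be the ban of $f=y\lhd z$ on $\mathrm{sym}(f)\cup\{\sigma\}$. It demands a $\sigma$ between any $y$ and any later $z$. The grammar of $L$ has the following rules, for $j\in\{0,2,4,6,8\}$ and $0\le i<r$:

$$\rtimes[b_0]\alpha,\qquad b_j[b_{j+1}]\beta,\qquad b_{j+1}[b_{j+2}]\alpha,\qquad b_j[x_0]b_{j+2},$$

$$x_i[p_i]x_i,\quad p_i[q_i]p_i,\quad x_i[z_i]q_i,\quad q_i[z_i]x_i,\quad p_i[x_{i+1}]z_i,\quad z_i[x_{i+1}]p_i.$$

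It also bans $\beta\lhd\alpha$ and $\alpha\lhd b_0,\dots,\alpha\lhd b_{10}$, each on its own two symbols. Let $L'$ additionally ban $\alpha\lhd\beta$ on $\{\alpha,\beta\}$.

*The languages differ.* Start from $b_0x_0b_1x_0\cdots x_0b_{10}\alpha\beta$. For $\sigma=p_0,q_0,z_0,x_1,\dots,x_r$ in turn, insert $\sigma$ into every gap between $b_0$ and $b_{10}$. The rules in the first row hold throughout. In each rule of the second row, the required symbol is inserted after the two that it must separate. So the result is in $L$, and it ends in $\alpha\beta$.

*Both languages are 2FMTSL.* Let $w$ be a pair $yz$ with $y\lhd z$ not banned in $L'$, or the triple $y\sigma z$ of a rule. Inspection of the rules shows that no adjacent pair in such a triple is banned. If $w$ starts with $\rtimes$ or has no $\alpha$, then $w$, without the marker, is in $L'$. Otherwise $w$ has no $\beta$, and $L'$ contains $b_0x_0w$ if $b_2$ occurs in $w$, and $b_0w$ if not.

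Together with the string built above, this shows that in both languages the absent factors are exactly the banned ones. Each is banned once. Each rule has $\{\sigma\}$ as an intervener set and so is independent. The other bans are independent vacuously.

*They differ only on long strings.* A string in $L\setminus L'$ has an $\alpha$ before a $\beta$, and so contains $b_0$. Every $b_j$ in it comes before both that $\alpha$ and that $\beta$. The rules therefore force the subsequence $b_0b_1\cdots b_{10}$, and with it five occurrences of $x_0$.

Suppose $x_i$ occurs $k_i$ times, and choose one $p_i$ between each two consecutive occurrences. Each of the $k_i-2$ gaps between the chosen symbols contains an $x_i$ and a $q_i$. It hence contains a $z_i$, with an $x_{i+1}$ on each side. Thus $k_{i+1}-4\ge2(k_i-4)$, and $k_r\ge2^r+4$. Fact 1 completes the proof. ∎

### 6.2 Which constraints need no side conditions

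A *template* is a constraint $\langle\Gamma,c\rangle$ over a fixed alphabet $\Gamma$ of *roles*, such as mover and landing site. An *instance* is given by a tier $T\subseteq\Sigma$ and a map $h:T\to\Gamma$. It permits $w$ under $x$ iff $h(w)\in c(h(x))$, where $h(\rtimes)=\rtimes$. Let $\mathcal L_c$ be defined like BMTSL, except that grammars may also contain instances of $c$.

A forest over $\Gamma$ is *valid* if all its nodes have permitted daughter strings. It is *well-formed* if, in addition, its string of root labels is in $c(\rtimes)$. A template is *recursive* if $c(\rtimes)=c(x_0)$ for some role $x_0$, and for all roles $x,y$ some valid tree has root $x$ and a proper descendant $y$. Informally, sentences can be embedded and every role can occur below every role. We consider two families.

- In a *2-factor template*, each $c(x)$ consists of the strings over some $\Gamma_x\subseteq\Gamma$ that avoid a set of two-letter substrings.
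- In a *counting template*, each $x$ has a partition of $\Gamma$ into *slots*, each with a nonempty and possibly unbounded interval of natural numbers. A string is in $c(x)$ iff its number of letters from each slot lies in that slot's interval.

Both constraints of Example 1 are recursive counting templates.

For $w\ne\varepsilon$, write $w\Rightarrow w'$ if $uwv,uw'v\in c(x)$ for some role $x$ and strings $u,v$. Call $c$ *substitutable* if $w\Rightarrow w'$ and $u'wv'\in c(x')$ imply $u'w'v'\in c(x')$, for all roles $x'$ and strings $u',v'$. This is a variant of the notion of Clark and Eyraud [3].

**Lemma 5.** *If a recursive template $c$ is not substitutable, every learner for $\mathcal L_c$ needs $2^{\Omega(s)}$ trees on a family of targets with grammars of size $O(s^2)$. This holds even if grammars may use only one instance of $c$.*

*Proof.* Choose $w\ne\varepsilon$ with $uwv,uw'v\in c(x)$ and $u'wv'\in c(x')$, but $u'w'v'\notin c(x')$. By recursion, every string $p$ is the root string of a valid forest $F_p$. We build two forests with a hole $\square$.

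For $C$, take a valid tree with root $x_0$ and a proper descendant $x'$. Delete the root and replace everything below that descendant by $F_{u'}\,\square\,F_{v'}$. For $P$, take a valid forest with root string $w$ that contains an $x$, and replace everything below that $x$ by $F_u\,\square\,F_v$. Nesting $j$ copies of $P$ gives

$$E_j=C[P^j[F_{w'}]],$$

which is well-formed iff $j\ge1$.

Let $t$ be $E_r$ placed under a new root. Create two symbols $\nu_0,\nu_1$ for each node $\nu$ in a copy of $P$, and one symbol for each other node. Then $s=\Theta(r)$. For $\xi\in\{0,1\}^r$, obtain $t_\xi$ by labeling each node of $t$ with its own symbol, using subscript $\xi_i$ throughout the $i$th copy of $P$.

The language $L=\{t_\xi:\xi\in\{0,1\}^r\}$ is BMTSL. For each node of $t$, use a balanced constraint on its one or two symbols, with $\varphi=1$, $g(\rtimes)=1$ and $g=0$ otherwise. This forces exactly one occurrence from those symbols. Also ban on $\{a,b\}$ every factor on distinct symbols $a,b\in\Sigma$ that occurs on that tier in no $t_\xi$. These bans are vacuously independent. They force every two nodes into the dominance or precedence relation they have in $t$, and they force equal subscripts within each copy of $P$. So this grammar of size $O(s^2)$ defines $L$.

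For each $\xi$, define an instance of $c$ as follows. Its tier omits the symbol of the new root and, in each copy $i$, the symbols with subscript $\xi_i$. Every other symbol receives the role of its node in $E_r$. This instance projects $t_\eta$ to $E_d$, where $d$ is the Hamming distance between $\xi$ and $\eta$. Adding it to the grammar therefore defines $L\setminus\{t_\xi\}$. By Fact 1, a characteristic sample for $L$ contains all $2^r$ trees. ∎

**Lemma 6.** *Every substitutable recursive 2-factor or counting template is balanced.*

*Proof.* Say that a role $x$ *admits* $y$ if $y$ occurs in a string of $c(x)$. By recursion, every role admits some role and is admitted by some role. Call two roles *linked* if they admit a common role, and take as types the classes of the equivalence relation this generates. Let $\mathrm{out}(x)$ be the class of $x$, and $\mathrm{in}(y)$ the class containing the roles that admit $y$. Every string in $c(x)$ then satisfies (B2). The marker receives the same values as $x_0$.

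*2-factor templates.* If $x$ admits $y$, then $y\in c(x)$, so $y\Rightarrow w$ for all $w\in c(x)$. Linked roles thus have equal daughter languages, and $\mathrm{in}(y)=\mathrm{out}(x)$ iff $y\in\Gamma_x$.

If $c(x)$ contains a two-letter string, substituting for each letter shows that $wz\in c(x)$ for all $w\in c(x)$ and $z\in\Gamma_x$. Then $c(x)=\Gamma_x^*$. Otherwise $c(x)=\{\varepsilon\}\cup\Gamma_x$, and we make $\mathrm{out}(x)$ narrow. Taking $\varphi=g=0$ finishes this case.

*Counting templates.* Call a slot *active* if its interval is not $\{0\}$. Call a role *loose* if it lies in some slot whose interval has more than one element, and *tight* otherwise. A loose role $a$ has $a\Rightarrow\varepsilon$, so every active slot containing it has lower bound 0. An active slot therefore either consists of loose roles and has lower bound 0, or consists of tight roles and demands an exact positive count.

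If $y,z$ share an active tight slot, then $y\Rightarrow z$. Since the counts are exact, every active slot containing $y$ contains $z$. So any two active tight slots are equal or disjoint. Call them *blocks*. Let $\varphi(y)$ be the unit vector of the block of $y$, or 0 if $y$ is loose. Let $g(x)$ list the counts that $x$ demands, with 0 for blocks that are not active slots of $x$. Then (B1) states exactly the conditions of $c(x)$ on tight roles.

It remains to treat loose roles. Call $x$ *narrow* if it admits a loose role and all strings in $c(x)$ have length at most 1. Such an $x$ has a single active slot $A$, and $c(x)=\{\varepsilon\}\cup A$.

Suppose $x$ is not narrow and admits a loose role $a$, in slot $A$. Take a string in $c(x)$ of length at least 2, and delete one letter from $A$ if it has any. The result $p$ is nonempty, and $p,pa\in c(x)$. Hence $p\Rightarrow pa$, and iteration shows that $A$ has interval $[0,\infty)$. It follows that $y\Rightarrow ya$ for every $y$ admitted by $x$. So every role linked to $x$ admits $a$ and is not narrow.

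Suppose instead that $x$ is narrow with slot $A$, and that $x'$ admits some $y\in A$. Then $x'$ is narrow, since otherwise the previous paragraph applied to $x'$ would show that $x$ is not. Also $x'$ admits each $a\in A$, because $y\Rightarrow a$.

Thus narrowness and the set of admitted loose roles depend only on the type. Let $N$ consist of the types of narrow roles. Every string in $c(x)$ satisfies (B1)–(B3). Conversely, (B1) enforces the conditions on tight roles, and (B2) ensures that all loose letters are admitted by $x$. Their slots are unrestricted unless $x$ is narrow, in which case (B3) gives the required bound. ∎

**Theorem 2.** *For a recursive 2-factor or counting template $c$, the following are equivalent:*

1. *$c$ is balanced;*
2. *$\mathcal L_c$ is identifiable in polynomial time from polynomially many trees;*
3. *$c$ is substitutable.*

*If they fail, admitting one instance of $c$ forces characteristic samples of $2^{\Omega(|\Sigma|)}$ trees, whatever the learner's running time.*

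*Proof.* Instances of a balanced template are balanced, by composing its maps with $h$. So (1) gives $\mathcal L_c=$ BMTSL, and (2) follows from Theorem 1. Lemma 5 gives (2)⇒(3) and the last claim. Lemma 6 gives (3)⇒(1). ∎

For example, change "exactly one mover" to "at least one mover", in the spirit of multiple wh-movement [8]. Then $m\Rightarrow\varepsilon$, but a sole mover cannot be deleted, so the exponential bound applies. It also applies to the template on $\{a,b\}$ that bans only $a\lhd a$, since $b$ can be replaced by $a$ under $b$ but not under $a$. The independence condition on bans therefore cannot simply be dropped from Definition 2.

## 7 Conclusion

Movement, islands and other balanced dependencies can be learned exactly on any number of hidden, overlapping tree tiers, together with all of 2FMTSL. The learner runs in polynomial time, and its number of examples is optimal up to a constant factor. Among recursive 2-factor and counting templates, no others can be admitted freely. It remains open to classify templates that are not recursive or that combine counting with order, and to find conditions under which the balanced tiers can be efficiently recovered from the learned equations.
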